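# Square-Root Clustered Lasso with Exact Worst-Case Prediction Error and Linear Convergence without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the two main results of Wang, Xiao and Shi on the square-root clustered Lasso. Their prediction bound is one-sided and needs a weak pairwise penalty. We replace it by finite-sample upper and lower bounds that allow any design and any ratio of the two tuning parameters, and that identify the worst-case error with its leading constant. For dense signals with $K$ clusters of correlated predictors, we compute the asymptotic error at the best tuning. With equal clusters and independent factors, its square is proportional to $K(K^2-1)(\log p)/n$, whereas the square-root Lasso is not uniformly consistent. For sparse signals and Gaussian designs, we reach the minimax constant uniformly in the ratio. Finally, we prove that their augmented Lagrangian algorithm converges linearly on every problem instance, although the KKT error bound can fail.

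## 1 Introduction

Variable selection is a central problem of high-dimensional regression. Consider the linear model
$$y=X\beta^0+\sigma\epsilon,\tag{1.1}$$
where $X=(X_1,\dots,X_p)\in\mathbb R^{n\times p}$, the noise $\epsilon\sim N(0,I_n)$ is independent of $X$, and $\beta^0$ and $\sigma>0$ are unknown.

The Lasso (Tibshirani 1996) ignores ties among the coefficients, and its tuning depends on $\sigma$. She (2010) treated the first issue with a pairwise penalty. Belloni et al. (2011) treated the second with the square-root loss. Wang et al. (2026) combined the two in the square-root clustered Lasso (SRCL),
$$\widehat\beta\in\arg\min_\beta\big\{\|y-X\beta\|_n+P(\beta)\big\},\qquad P(\beta):=\lambda_1\|\beta\|_1+\lambda_2\sum_{i<j}|\beta_i-\beta_j|,\tag{1.2}$$
where $\|\cdot\|_n=\|\cdot\|_2/\sqrt n$. Here we allow $\lambda_1>0$ and $\lambda_2\ge0$.

Their analysis follows Stucky and van de Geer (2017). Let $S=\operatorname{supp}(\beta^0)$, $s=|S|$ and $\rho=\lambda_2/\lambda_1$, and assume $\rho s<1$. With the notation listed below, put
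$$P^c(\Delta):=(\lambda_1-s\lambda_2)\|\Delta_{S^c}\|_1+\lambda_2V_{S^c}(\Delta),\qquad r(L):=\sup_{\Delta_S\ne0,\ P^c(\Delta)\le LP(\Delta_S)}\frac{P(\Delta_S)}{\|X\Delta\|_n}.$$
Let $c_0>A:=(1+\rho s)/(1-\rho s)$ and $L=(c_0+1)/(c_0-A)$, and suppose $r=r(L)<1$. Their Theorems 3 and 4 establish
$$\|X(\widehat\beta-\beta^0)\|_n\le\frac{2Lr}{1-r^2}\,\sigma\|\epsilon\|_n\quad\text{on}\quad\mathcal E:=\{c_0\langle\epsilon,X\Delta\rangle_n\le\|\epsilon\|_nP(\Delta)\ \ \forall\Delta\}.\tag{1.3}$$
This bound excludes $\rho s\ge1$ and does not use the clusters of $\beta^0$. For orthogonal designs and $s\le p/2$, it is at least of order $\sigma\sqrt{s\log p/n}$. Their second main result, Theorem 7, gives a local linear rate for an augmented Lagrangian method (N-ALM) when its limit is nondegenerate.

We improve both results. Let $\widehat\beta_T$ denote any solution of (1.2) when $\beta^0$ is replaced by $T\beta^0$. The worst error over all amplitudes and solutions is
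$$\mathcal R:=\sup_{T>0,\ \widehat\beta_T}\|X(\widehat\beta_T-T\beta^0)\|_n .$$

- Theorem 2 bounds $\mathcal R$ from both sides by the mean distance from the noise to one face of a polyhedron. Theorem 1 estimates that distance cluster by cluster. Neither uses $\rho s<1$ or $\mathcal E$. The same argument recovers (1.3) with a smaller constant.
- Theorem 3 finds the exact asymptotic value of $\inf_{\lambda_1,\lambda_2}\mathcal R$ in a model with $K$ clusters and $s=p$. When $p>n$, (1.3) does not apply there because $r=\infty$.
- Theorem 4 removes the nondegeneracy assumption from the linear convergence of N-ALM.

The closest earlier work is the following. For denoising with known $\sigma$, Oymak and Hassibi (2016) showed that the worst-case risk is a mean squared distance to a subdifferential. Theorem 2 is a counterpart in which the effective penalty level is estimated and the design is arbitrary. Oymak et al. (2013) analyzed the square-root loss precisely for i.i.d. Gaussian designs. Bellec (2018) obtained lower bounds for the squared loss through the large signal bias and the noise barrier, and both ideas enter Theorem 3.

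For $\lambda_2=0$, rates involving $\log(p/s)$ appear in Sun and Zhang (2013), Bellec et al. (2018) and Derumigny (2018). Hütter and Rigollet (2016) and Ortelli and van de Geer (2019) give upper bounds for graph penalties with the identity design. Gains from correlated groups were shown by Figueiredo and Nowak (2014) for sorted $\ell_1$ penalties, and by Li et al. (2018) for penalties built on an estimated covariance graph. On the algorithmic side, Li, Sun and Toh (2020) assume a KKT error bound, and Ding et al. (2026) derive one from strict complementarity. Theorem 4 needs neither property at the limit.

Section 2 collects preliminaries. Section 3 treats the tuning parameters, Section 4 the prediction error, and Section 5 the algorithm. Section 6 concludes.

**Notation.** We write $\langle u,v\rangle_n=u^\top v/n$, and $\operatorname{dist}_n$ for the distance in $\|\cdot\|_n$. An unsubscripted distance is Euclidean. The vector $\Delta_G$ equals $\Delta$ on $G$ and zero elsewhere, and $V_G(\Delta)=\sum_{i<j,\ i,j\in G}|\Delta_i-\Delta_j|$. The directional derivative of $P$ is $P'(\beta;\Delta)$, the all-ones vector is $\mathbf 1$, and $\mathcal K^\circ$ is the polar of a cone $\mathcal K$. Probabilities are conditional on $X$ unless a law for $X$ is specified.

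## 2 Preliminaries

### 2.1 Basic Concepts and Some Preliminary Results

We use four facts about Gaussian vectors.

- **(G1)** If $f$ is 1-Lipschitz for $\|\cdot\|_n$, then $\mathbb P(f(\epsilon)\ge\mathbb Ef(\epsilon)+t)\le e^{-nt^2/2}$. Also $\mathbb P(|\|\epsilon\|_n-1|\ge t)\le2e^{-nt^2/2}$, by the chi-square Chernoff bound (Boucheron et al. 2013).
- **(G2)** Symmetric closed convex sets satisfy $\mathbb P(\epsilon\in\mathcal A\cap\mathcal B)\ge\mathbb P(\epsilon\in\mathcal A)\mathbb P(\epsilon\in\mathcal B)$ (Royen 2014).
- **(G3)** $\mathbb E\operatorname{dist}(\epsilon,\mathcal A)^2\le-2\log\mathbb P(\epsilon\in\mathcal A)$. This is the transport inequality of Talagrand (1996), applied to the law of $\epsilon$ given $\epsilon\in\mathcal A$.
- **(G4)** Let $X$ and $g\in\mathbb R^p$ have i.i.d. $N(0,1)$ entries. If a set $\mathcal U$ of unit vectors has $\mathbb E\sup_{u\in\mathcal U}g^\top u=o(\sqrt n)$, then $\inf_{u\in\mathcal U}\|Xu\|_n\ge1-o_P(1)$ (Gordon 1988).

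We also use three facts about polyhedra.

- **(P1)** The distance to the solution set of a feasible system of linear inequalities is at most a constant times the violation (Hoffman 1952).
- **(P2)** If the graph of $\mathcal T_0$ is a finite union of polyhedra and $\mathcal T_0^{-1}(0)\neq\varnothing$, then $\operatorname{dist}(u,\mathcal T_0^{-1}(0))\le C\|v\|_2$ for all small $v\in\mathcal T_0(u)$ (Robinson 1981).
- **(P3)** Let $\mathcal K$ be the tangent cone of $\partial P(\bar\beta)$ at $\bar\xi$. If $(\beta,\xi)$ is near $(\bar\beta,\bar\xi)$ and $\xi\in\partial P(\beta)$, then $\xi-\bar\xi\in\mathcal K$ and $\beta-\bar\beta\in\mathcal K^\circ$. This is Lemma 2E.4 of Dontchev and Rockafellar (2009) for the dual unit ball of $P$.

### 2.2 Preliminary Results on the Dual Polyhedron

Define
$$\mathcal C:=\{w\in\mathbb R^n:\langle w,X\beta\rangle_n\le P(\beta)\ \ \forall\beta\},\qquad\mathcal F:=\arg\max_{w\in\mathcal C}\langle w,X\beta^0\rangle_n .$$
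The face $\mathcal F$ is the solution set of a feasible bounded linear program, so it is nonempty. It is unchanged when $\beta^0$ is multiplied by $T>0$. Our central quantity is
$$\Psi(c):=\mathbb E\operatorname{dist}_n(c\epsilon,\mathcal F).$$
The function $\Psi$ is convex and even, hence nondecreasing on $[0,\infty)$.

**Lemma 1.** (i) If some $w$ satisfies $X^\top w/n\in\partial P(\beta)$, then the vectors with this property are exactly the maximizers of $\langle\cdot,X\beta\rangle_n$ over $\mathcal C$.

(ii) For every $g\in\mathbb R^n$,
$$\operatorname{dist}_n(g,\mathcal F)\le\sup_{\|X\Delta\|_n\le1}\{\langle g,X\Delta\rangle_n-P'(\beta^0;\Delta)\}.$$

*Proof.* Since $P$ is a norm, $X^\top w/n\in\partial P(\beta)$ means that $w\in\mathcal C$ and $\langle w,X\beta\rangle_n=P(\beta)$. This gives (i).

Suppose the supremum in (ii) equals $D<\infty$. By homogeneity, $\langle g,X\Delta\rangle_n\le P'(\beta^0;\Delta)+D\|X\Delta\|_n$ for all $\Delta$. The right side is the support function of the compact convex set $\partial P(\beta^0)+\{X^\top v/n:\|v\|_n\le D\}$. Hence $X^\top(g-v)/n\in\partial P(\beta^0)$ for some $v$ with $\|v\|_n\le D$, and $g-v\in\mathcal F$ by (i). ∎

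## 3 Tuning Parameter Selection Analysis

### 3.1 Cluster-wise Decomposability of the Clustered Lasso Penalty

Let $G_0$ be the set of zero coordinates of $\beta^0$, possibly empty. Let $G_1,\dots,G_K$ be its other level sets, and put $m_k=|G_k|$. Differentiating each absolute value gives, for every $\rho$,
$$P'(\beta^0;\Delta)=a^\top\Delta+R(\Delta),\qquad a_j:=\lambda_1\operatorname{sign}(\beta^0_j)+\lambda_2\sum_i\operatorname{sign}(\beta_j^0-\beta_i^0).\tag{3.1}$$
Here $\operatorname{sign}(0)=0$ and $R=\sum_{k\ge0}R_k$, with
$$R_0(\Delta):=\lambda_1\|\Delta_{G_0}\|_1+\lambda_2V_{G_0}(\Delta),\qquad R_k(\Delta):=\lambda_2V_{G_k}(\Delta)\quad(k\ge1).$$
Put $\omega_0:=\lambda_1+\lambda_2m_0$ and $\omega_k:=\lambda_2m_k$ for $k\ge1$. The next lemma shows that $\omega_k$ acts as a threshold on cluster $k$.

**Lemma 2.** Let $\omega_k,M,N>0$. Let $u$ be supported on $G_k\neq\varnothing$, with $\mathbf 1^\top u=0$, $\|u\|_\infty\le M$ and $\|u\|_2^2\le m_kN$. Then
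$$u^\top\Delta\le\frac{M+N/M}{\omega_k}R_k(\Delta)\qquad\forall\Delta.$$

*Proof.* Put $m=m_k$, $M'=M+N/M$ and $x_0=N/(M^2+N)$. Let $B\subseteq G_k$ have size $xm$, and let $U=\sum_{j\in B}u_j=\sum_{j\in G_k}(\mathbf 1_{\{j\in B\}}-x)u_j$. Then
$$U\le Mm\min\{x,1-x\},\qquad U\le m\sqrt{Nx(1-x)}.$$
If $\min\{x,1-x\}\le x_0$, the first bound gives $U\le M'mx(1-x)$, since $M=M'(1-x_0)$. Otherwise $x(1-x)\ge x_0(1-x_0)=N/M'^2$, and the second bound gives the same inequality.

Apply this to $B_\tau=\{j\in G_k:\Delta_j>\tau\}$ and integrate:
$$u^\top\Delta=\int_{\mathbb R}\sum_{j\in B_\tau}u_j\,d\tau\le\frac{M'}m\int_{\mathbb R}|B_\tau|(m-|B_\tau|)\,d\tau=\frac{M'}mV_{G_k}(\Delta).$$
This settles $k\ge1$. For $k=0$, average it with $u^\top\Delta\le M'\|\Delta_{G_0}\|_1$, using the weights $\lambda_2m/\omega_0$ and $\lambda_1/\omega_0$. ∎

For $\theta\in(0,1)$, the bias of the estimator will be controlled by
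$$\Gamma_\theta:=\sup_{\|X\Delta\|_n\le1}\{-a^\top\Delta-\theta R(\Delta)\}.$$
The pairwise penalty ignores common shifts. For a set $S$ of size $s$, we therefore use the compatibility constant
$$\kappa(L,S):=\inf\Big\{\frac{\sqrt s\,\|X(\Delta+\tau\mathbf 1)\|_n}{\|\Delta_S\|_1}:\ \tau\in\mathbb R,\ \Delta_S\ne0,\ \|\Delta_{S^c}\|_1\le L\|\Delta_S\|_1\Big\},$$
which does not depend on $\rho$.

**Lemma 3.** (i) If $S=\operatorname{supp}(\beta^0)\neq\varnothing$, $\rho s<1$, $L>1$ and $\theta=\rho s+(1-\rho s)/L$, then $\Gamma_\theta\le r(L)$.

(ii) If $S\supseteq\operatorname{supp}(\beta^0)$ and $1\le s\le\theta p/6$, then for every $\rho$,
$$\Gamma_\theta\le(\lambda_1+p\lambda_2)\sqrt s/\kappa(4/\theta,S).$$

*Proof.* (i) We have $a\in\partial P(\beta^0)$, and $|a_j|\le s\lambda_2$ off $S$. Thus $-a^\top\Delta\le P(\Delta_S)+s\lambda_2\|\Delta_{S^c}\|_1$. Since $\theta\ge1/L$,
$$-a^\top\Delta-\theta R(\Delta)\le P(\Delta_S)-P^c(\Delta)/L.\tag{3.2}$$
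The right side is at most $r(L)\|X\Delta\|_n$. Note that (3.2) also holds for $L=\theta=1$.

(ii) The terms of $-a^\top\Delta-\theta R(\Delta)$ that carry $\lambda_1$ sum to at most $\lambda_1(\|\Delta_S\|_1-\theta\|\Delta_{S^c}\|_1)$.

The terms that carry $\lambda_2$ are unchanged if $\Delta$ is replaced by $\Delta'=\Delta-\tau\mathbf 1$. Take $\tau$ to be the mean of $\Delta$ over $S^c$, so that $V_{S^c}(\Delta')\ge\frac{p-s}2\|\Delta'_{S^c}\|_1$. These terms then sum to at most
$$\lambda_2\Big(p\|\Delta_S'\|_1+\big(s-\tfrac{\theta(p-s)}2\big)\|\Delta'_{S^c}\|_1\Big)\le p\lambda_2\Big(\|\Delta'_S\|_1-\frac\theta4\|\Delta'_{S^c}\|_1\Big).$$
Each of the two bracketed differences is either nonpositive or at most $\sqrt s\|X\Delta\|_n/\kappa(4/\theta,S)$. ∎

### 3.2 Noise-Level-Free Choice of the Tuning Parameters

Let $\bar X_k$ be the mean of the columns in $G_k$. Let $\nu>0$ satisfy $\operatorname{dist}_n(X_j,\mathbb R\bar X_k)\le\nu$ for all $k$ and $j\in G_k$. Normalized columns allow $\nu=1$. The projection step in the next proof follows Dalalyan et al. (2017).

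**Theorem 1.** Let $\theta\in(0,1)$ and $c\ge1$. Let $\mathcal J$ index some nonempty clusters, and suppose that numbers $\mu_k\ge\sqrt2$ satisfy
$$(1-\theta)\omega_k\ge\frac{c\nu}{\sqrt n}\Big(\mu_k+\frac2{\mu_k}\Big),\qquad k\in\mathcal J.\tag{3.3}$$
Then
$$\Psi(c)\le\Gamma_\theta+c\sqrt{\mathfrak d/n},\qquad\mathfrak d:=\sum_{k\notin\mathcal J}m_k+3\sum_{k\in\mathcal J}\big(1+m_ke^{-\mu_k^2/2}\big).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the $\bar X_k$ with $k\in\mathcal J$ and of all columns in the other clusters. Put $u_j(g)=X_j^\top(I-\Pi)g/(\nu\sqrt n)$. Each $u_j(\epsilon)$ is centered Gaussian with variance at most one. The $u_j$ sum to zero on each cluster in $\mathcal J$ and vanish on the others. Define
$$\mathcal A:=\{g:\ \|u(g)_{G_k}\|_\infty\le\mu_k,\ \|u(g)_{G_k}\|_2^2\le2m_k\ \ \forall k\in\mathcal J\}.$$
By (G2), Markov's inequality and the Gaussian tail bound,
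$$\mathbb P(\epsilon\in\mathcal A)\ge\prod_{k\in\mathcal J}\tfrac12\big(1-e^{-\mu_k^2/2}\big)^{m_k}.$$

Let $g$ be the point of $\mathcal A\cap\ker\Pi$ nearest to $\epsilon$. The set $\mathcal A$ is invariant under translations in the range of $\Pi$, so $\|\epsilon-g\|_2^2=\|\Pi\epsilon\|_2^2+\operatorname{dist}(\epsilon,\mathcal A)^2$. Using (G3) and $-2\log(1-x)\le3x$ for $0\le x\le1/e$, we get
$$\mathbb E\|\epsilon-g\|_2^2\le\operatorname{rank}\Pi+\sum_{k\in\mathcal J}\big(2\log2+3m_ke^{-\mu_k^2/2}\big)\le\mathfrak d.$$

Lemma 2 and (3.3) give $c\langle g,X\Delta\rangle_n=c\nu\,u(g)^\top\Delta/\sqrt n\le(1-\theta)R(\Delta)$. By Lemma 1(ii) and (3.1), $\operatorname{dist}_n(cg,\mathcal F)\le\Gamma_\theta$. Hence $\Psi(c)\le\Gamma_\theta+c\,\mathbb E\|\epsilon-g\|_n$, which proves the claim. ∎

Condition (3.3) involves neither $\sigma$ nor a confidence level. If $\mu_k^2\ge2\log m_k$, cluster $k$ contributes at most $6$ to $\mathfrak d$, whatever its size.

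## 4 Finite-sample Prediction Error Bound Analysis

Write
$$\sigma_\epsilon:=\sigma\|\epsilon\|_n,\qquad e:=\epsilon/\|\epsilon\|_n,\qquad d(c):=\operatorname{dist}_n(ce,\mathcal F).$$
The next two lemmas hold for every realization $\epsilon\ne0$.

**Lemma 4.** Let $\Delta=\widehat\beta-\beta^0$ satisfy $X\Delta\ne0$, and put $x=\langle e,X\Delta\rangle_n/\|X\Delta\|_n$.

(i) $x\le d(c)/(c-1)$ for every $c>1$.

(ii) If $d(0)<1$, then $\|X\Delta\|_n\le\sigma_\epsilon/\sqrt{1-d(0)^2}$.

(iii) If $\max\{x,d(0)\}\le q<1$, then $\|X\Delta\|_n\le\sigma_\epsilon d(1)/(1-q^2)$.

*Proof.* Put $h=\|X\Delta\|_n/\sigma_\epsilon$, $u=X\Delta/\|X\Delta\|_n$ and $\tau=\|y-X\widehat\beta\|_n/\sigma_\epsilon$. The optimality condition for (1.2) provides $\widehat w$ with
$$e=hu+\tau\widehat w,\qquad X^\top\widehat w/n\in\partial P(\widehat\beta),\qquad\|\widehat w\|_n\le1,\tag{4.1}$$
and $\|\widehat w\|_n=1$ if $\tau>0$. Let $m=\langle\widehat w,u\rangle_n$, so that $h=x-\tau m$.

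By Lemma 1(i), $\widehat w$ maximizes $\langle\cdot,X\widehat\beta\rangle_n$ over $\mathcal C$. Any $w\in\mathcal F$ maximizes $\langle\cdot,X\beta^0\rangle_n$ there. Adding the two inequalities gives $\langle w,u\rangle_n\le m$. Thus $cx-m\le\langle ce-w,u\rangle_n$ for all $w\in\mathcal F$, and so
$$cx-m\le d(c)\qquad(c\ge0).\tag{4.2}$$

We also have $m\le x$. If $\tau=0$, this holds because $x=1$. If $\tau>0$, then
$$h(x-m)=\langle e-\widehat w,e-\tau\widehat w\rangle_n=(1+\tau)(1-\langle e,\widehat w\rangle_n)\ge0.$$
Together with (4.2), this proves (i) and shows that $-d(0)\le m\le x$.

For (ii), if $\tau m\ge0$, then $h\le1$. Otherwise $1=h^2+2h\tau m+\tau^2\ge h^2(1-m^2)$, with $m^2\le d(0)^2$.

For (iii), we have $|x|,|m|\le q$, and therefore $\tau>0$. Put $x'=\sqrt{1-x^2}$ and $m'=\sqrt{1-m^2}$. The components of (4.1) orthogonal to $u$ give $x'=\tau m'$. Hence
$$h=\frac{xm'-mx'}{m'}=(x-m)\,\frac{1+x'm'+xm}{m'(x'+m')}\le\frac{x-m}{1-q^2},$$
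because $x'm'+xm\le1$. Now apply (4.2) with $c=1$. ∎

**Lemma 5.** Let $\chi(d)=d\sqrt{1-d^2/4}$ for $0\le d\le\sqrt2$, and $\chi(d)=1$ for $d>\sqrt2$. Then
$$\liminf_{T\to\infty}\|X(\widehat\beta_T-T\beta^0)\|_n\ge\sigma_\epsilon\,\chi(d(1)).$$

*Proof.* Let $v_T=X(\widehat\beta_T-T\beta^0)/\sigma_\epsilon$, and write $e=v_T+\tau_T\widehat w_T$ as in (4.1). We may assume that the lower limit is finite. Along a sequence attaining it, we may then assume $(v_T,\tau_T,\widehat w_T)\to(v,\tau,w)$. Since $\widehat w_T$ maximizes $\langle\cdot,X\beta^0+\sigma_\epsilon v_T/T\rangle_n$ over $\mathcal C$, the limit $w$ lies in $\mathcal F$.

If $\tau=0$ or $\langle e,w\rangle_n\le0$, then $\|v\|_n\ge1$. Otherwise $\|w\|_n=1$ and $D:=\|e-w\|_n\in[d(1),\sqrt2]$. In that case $\|v\|_n^2\ge1-\langle e,w\rangle_n^2=\chi(D)^2$. The claim follows because $\chi$ is nondecreasing and at most one. ∎

Combining these lemmas with concentration gives the main bound.

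**Theorem 2 (Two-sided prediction error bound).** Let $X$, $\beta^0$, $\lambda_1>0$ and $\lambda_2\ge0$ be arbitrary. Let $\alpha\in(0,1)$, $c\in(1,2]$ and $t=\sqrt{2\log(5/\alpha)/n}$. Suppose that
$$q:=\frac{\Psi(c)+2ct}{c-1}<1.$$
Then, with probability at least $1-\alpha$,
$$(1-t)\sqrt{1-q^2/4}\,\big(\Psi(1)-2t\big)\ \le\ \frac{\mathcal R}\sigma\ \le\ \frac{1+t}{1-q^2}\big(\Psi(1)+2t\big).\tag{4.3}$$
In particular, if (3.3) holds and $B:=\Gamma_\theta+c\sqrt{\mathfrak d/n}+2ct<c-1$, then with the same probability
$$\|X(\widehat\beta-\beta^0)\|_n\le\mathcal R\le\frac{\sigma(1+t)B}{1-B^2/(c-1)^2}.\tag{4.4}$$

*Proof.* By (G1), with probability at least $1-\alpha$,
$$|\|\epsilon\|_n-1|\le t,\qquad|\operatorname{dist}_n(\epsilon,\mathcal F)-\Psi(1)|\le t,\qquad\operatorname{dist}_n(c\epsilon,\mathcal F)\le\Psi(c)+ct.$$
On this event $\|e-\epsilon\|_n\le t$. Hence $|d(1)-\Psi(1)|\le2t$ and $d(c)\le(c-1)q$. Monotonicity of $\Psi$ also gives $d(0)=\Psi(0)\le q$ and $d(1)\le q$.

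These quantities do not depend on $T$. Parts (i) and (iii) of Lemma 4 therefore give the upper bound for all $T$ at once. Lemma 5 gives the lower bound. Theorem 1 then yields (4.4). ∎

Thus $\mathcal R=(1+o_P(1))\,\sigma\Psi(1)$ whenever $\Psi(c)\to0$ for some fixed $c>1$ and $\sqrt n\,\Psi(1)\to\infty$.

We next check that the earlier bound is contained in this analysis.

**Corollary 1.** Under the hypotheses of (1.3), on $\mathcal E$, we have $\|X(\widehat\beta-\beta^0)\|_n\le\sigma_\epsilon/\sqrt{1-r^2}$. If $q:=r\max\{1,L-1\}<1$, then also
$$\|X(\widehat\beta-\beta^0)\|_n\le\sigma_\epsilon\,\frac{(1+1/c_0)\,r}{1-q^2}.$$
These two bounds imply (1.3).

*Proof.* The triangle inequality gives $P(\Delta)\le P(\Delta_S)+AP^c(\Delta)$. By (3.2) with $L=\theta=1$, we have $-P'(\beta^0;\Delta)\le P(\Delta_S)-P^c(\Delta)$. On $\mathcal E$, therefore,
$$\langle e,X\Delta\rangle_n-P'(\beta^0;\Delta)\le(1+1/c_0)\big(P(\Delta_S)-P^c(\Delta)/L\big).$$
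Lemma 1(ii) gives $d(0)\le r$ and $d(1)\le(1+1/c_0)r$. The estimation error satisfies $P^c(\Delta)\le LP(\Delta_S)$ (Wang et al. 2026, Lemma 2). Hence $x\le(1+AL)r/c_0=(L-1)r$, and Lemma 4 gives both bounds.

If $(L-1)r\le1/2$, the second bound implies (1.3), because $1-q^2\ge\frac34(1-r^2)$ and $1+1/c_0\le L$. Otherwise $2Lr>1$, and the first bound implies (1.3). ∎

For sparse signals, one tuning rule works for every ratio $\rho$.

**Corollary 2.** Let $s/p\to0$, $s\log(p/s)/n\to0$ and $\max_j\|X_j\|_n\le1+o(1)$. Fix $\eta\in(0,1]$ and $\kappa_*>0$, and choose any tuning parameters with
$$\lambda_1+p\lambda_2=(1+\eta)\sqrt{2\log(p/s)/n}.$$
Suppose $\operatorname{supp}(\beta^0)\subseteq S$, $|S|=s\ge1$ and $\kappa(16/\eta,S)\ge\kappa_*$. Then, with probability tending to one,
$$\mathcal R^2\le(1+\eta+o(1))^2\,\frac{2\sigma^2s\log(p/s)}{n\kappa_*^2}.$$
If $X$ has i.i.d. $N(0,1)$ entries, the conclusion holds with $\kappa_*=1$.

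*Proof.* Take $\theta=\eta/4$, $c=1+\eta/4$, $\mathcal J=\{0\}$ and $\mu_0=\mu:=\sqrt{2\log(p/s)}$. Since $\omega_0\ge(1-s/p)(\lambda_1+p\lambda_2)$ and $(1-\theta)(1+\eta)>c$, condition (3.3) eventually holds. Moreover $\mathfrak d\le7s$. Apply Lemma 3(ii) and (4.4) with $\alpha=1/\mu$.

For Gaussian $X$, the column norms tend uniformly to one because $\log p=o(n)$. Every $\Delta$ in the definition of $\kappa(L,S)$ satisfies $\|\Delta\|_1\le(1+L)\sqrt s\|\Delta\|_2$. It follows that
$$\|\Delta+\tau\mathbf 1\|_2^2\ge(1-o(1))(\|\Delta\|_2^2+p\tau^2).$$
For $g\sim N(0,I_p)$, we have $g^\top\Delta\le\mu\|\Delta\|_1+\|(|g|-\mu)_+\|_2\|\Delta\|_2$ and $\mathbb E\|(|g|-\mu)_+\|_2^2\le pe^{-\mu^2/2}=s$. So the unit vectors of the form $\Delta+\tau\mathbf 1$ have Gaussian width $O(\mu\sqrt s)=o(\sqrt n)$. Now (G4) gives $\kappa(L,S)\ge1-o_P(1)$. ∎

For Gaussian designs with $s/p\to0$ and $p=O(n)$, no estimator attains a constant below $2$ over all $s$-sparse vectors, even when $\sigma$ is known (Su and Candès 2016, Corollary 1.5).

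We now turn to a model in which clustering changes the rate.

**Assumption 1.** The number $K\ge2$, the proportions $\pi_k>0$, the matrix $\Omega\succ0$ and the number $\gamma>0$ are fixed. We have $G_0=\varnothing$ and $m_k=\pi_kp$, and $\beta^0$ equals $b_k$ on $G_k$, with $b_1<\dots<b_K$. For $j\in G_k$,
$$X_j=Z_k+\gamma W_j.$$
The rows of $(Z_1,\dots,Z_K)$ are i.i.d. $N(0,\Omega)$, and the $W_j$ are i.i.d. $N(0,I_n)$ and independent of $Z$. Finally, $p\to\infty$ and $\log p=o(n)$.

Put $\mathsf s_k=\operatorname{sign}(b_k)$, $\mathsf g_k=\sum_{l<k}\pi_l-\sum_{l>k}\pi_l$ and $\pi_*=\min_k\pi_k$. Define
$$\lambda_*:=\gamma\sqrt{\frac{2\log p}n},\qquad\mathfrak c:=\frac1{\pi_*}\min_{\ell\ge0}\|\Omega^{-1/2}(\ell\mathsf s+\mathsf g)\|_2 .$$
The constant $\mathfrak c$ is positive because $\ell\mathsf s+\mathsf g$ has strictly increasing entries.

**Theorem 3 (Error at the best tuning).** Under Assumption 1,
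$$\inf_{\lambda_1>0,\ \lambda_2\ge0}\mathcal R=(1+o_P(1))\,\mathfrak c\,\sigma\lambda_*.$$
If $p\ge n$ and $\lambda_2=0$, then $\inf_{\lambda_1>0}\mathcal R\ge0.8\sigma$ with probability tending to one.

*Proof.* All $o_P$ and $O_P$ terms in Steps 1, 3 and 4 are uniform in the tuning parameters.

*Step 1: a dual certificate.* Let $\bar X=(\bar X_1,\dots,\bar X_K)$ and $\widehat\Omega=\bar X^\top\bar X/n=\Omega+o_P(1)$. For $j\in G_k$, put $Y_j=X_j-\bar X_k=\gamma(W_j-\bar W_k)$. These vectors are independent of $\bar X$.

For $v\in\mathbb R^K$, let $w(v)=\bar X\widehat\Omega^{-1}v$. A union bound, conditional on $\bar X$, gives a positive $\zeta=O_P(\sqrt{\log p/n})$ such that, for all $v$,
$$\langle\bar X_k,w(v)\rangle_n=v_k,\quad\|w(v)\|_n=(1+o_P(1))\|\Omega^{-1/2}v\|_2,\quad|\langle Y_j,w(v)\rangle_n|\le\zeta\|v\|_\infty.$$
Write $\bar\lambda=p\lambda_2$ and $\bar a=\lambda_1\mathsf s+\bar\lambda\mathsf g$, so that $a_j=\bar a_k$ on $G_k$. Suppose that
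$$2\zeta(\lambda_1+\bar\lambda)\le\theta\pi_*\bar\lambda.\tag{4.5}$$
Lemma 2 with $M=\zeta(\lambda_1+\bar\lambda)$ and $N=M^2$ then gives
$$\langle w(\bar a),X\Delta\rangle_n\le a^\top\Delta+\theta R(\Delta)\qquad\forall\Delta.\tag{4.6}$$

*Step 2: upper bound.* Fix $\eta\in(0,1)$ and $\ell>0$. Take $\bar\lambda=(1+\eta)\lambda_*/\pi_*$, $\lambda_1=\ell\bar\lambda$, $\theta=\eta/4$ and $c=1+\eta/4$. Let $\mathcal J$ contain all $K$ clusters, with $\mu_k=\sqrt{2\log p}$, and let $\nu=\max_j\|Y_j\|_n=\gamma+o_P(1)$.

With probability tending to one, (3.3) and (4.5) hold. Then $\mathfrak d=3K+3$, and $\Gamma_\theta\le\|w(\bar a)\|_n$ by (4.6). Apply (4.4) with $\alpha=1/\log p$. Letting $\eta$ be small and $\ell$ nearly optimal proves the upper bound.

*Step 3: vectors close to the noise.* Fix $\eta\in(0,1)$. We claim that, with probability tending to one, every $w$ with $\|e-w\|_n\le\mathfrak c\lambda_*$ satisfies
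$$\max_{j\in G_k}\big(\pm\langle Y_j,w\rangle_n\big)\ge(1-\eta)\lambda_*\quad\text{for each $k$ and each sign.}\tag{4.7}$$
Fix an integer $N$ with $\mathfrak c\gamma/\sqrt N\le\eta/2$. The variables $\pm\sqrt n\langle W_j,e\rangle_n$ are i.i.d. standard normal. Their $N$ largest values on $G_k$ are therefore $(1+o_P(1))\sqrt{2\log p}$.

Let $\bar Y$ be the average of the corresponding $\pm Y_j$. Then $\langle\bar Y,e\rangle_n=(1+o_P(1))\lambda_*$. Also $\|\bar Y\|_n=\gamma/\sqrt N+o_P(1)$, because $W^\top W/n-I$ is entrywise uniformly $o_P(1)$ and $\|\bar W_k\|_n=o_P(1)$. The Cauchy–Schwarz inequality now gives (4.7).

Let $\Pi$ be the projection onto the span of $\bar X$. Since $\|\Pi e\|_n=O_P(n^{-1/2})$, we also have
$$\|\Pi w\|_n\le\|e-w\|_n+o_P(\lambda_*).\tag{4.8}$$

*Step 4: lower bound.* By Lemma 5, it suffices to show that $d(1)\ge(1-\eta-o_P(1))\mathfrak c\lambda_*$ for all tunings. Let $w\in\mathcal F$ be nearest to $e$. We may assume $\|e-w\|_n\le\mathfrak c\lambda_*$.

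Suppose first that (4.5) holds with $\theta=1$. By (4.6) and Lemma 1(i), $\langle w,X\Delta\rangle_n\le P'(\beta^0;\Delta)$ for all $\Delta$. Taking $\Delta=\pm\mathbf 1_{G_k}$ gives $\langle\bar X_k,w\rangle_n=\bar a_k$, so $\Pi w=w(\bar a)$. Taking coordinate vectors gives $\langle Y_j,w\rangle_n\le\pi_k\bar\lambda$ on $G_k$. By (4.7), $\pi_*\bar\lambda\ge(1-\eta)\lambda_*$. Thus $\|\Pi w\|_n\ge(1-\eta-o_P(1))\mathfrak c\lambda_*$, and (4.8) gives the claim.

Suppose instead that (4.5) fails with $\theta=1$, so that $\bar\lambda\le o_P(1)\lambda_1$. The vector $w'=w(\lambda_1\mathsf s)/(1+\zeta)$ satisfies $|\langle X_j,w'\rangle_n|\le\lambda_1$ for all $j$, so it lies in $\mathcal C$. Hence $\langle w,X\beta^0\rangle_n\ge\lambda_1\|\beta^0\|_1/(1+\zeta)$, and some $k$ has
$$\mathsf s_k\langle\bar X_k,w\rangle_n\ge\lambda_1/(1+\zeta).$$
By (4.8), $\lambda_1=O_P(\lambda_*)$. Since $w\in\mathcal C$, we also have $|\langle X_j,w\rangle_n|\le\lambda_1+\bar\lambda$. Therefore $\mathsf s_k\langle Y_j,w\rangle_n\le\zeta\lambda_1+\bar\lambda=o_P(\lambda_*)$ on $G_k$. This contradicts (4.7).

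*Step 5: the case $\lambda_2=0$ and $p\ge n$.* Almost surely, any $n$ columns of $X$ are independent, and no $n-1$ columns span $X\beta^0$. So a minimum $\ell_1$-norm solution $\beta'$ of $X\beta'=X\beta^0$ has at least $n$ nonzero entries. By linear programming duality, each $w\in\mathcal F$ satisfies $\langle X_j,w\rangle_n=\lambda_1\operatorname{sign}(\beta_j')$ on those entries.

Thus $\mathcal F=\{\lambda_1w_0\}$, where $w_0$ depends neither on $\lambda_1$ nor on $\epsilon$. It follows that $d(1)\ge\operatorname{dist}_n(e,\mathbb Rw_0)=1-o_P(1)$. Lemma 5 and $\chi(1)=\sqrt3/2$ finish the proof. ∎

For equal clusters and $\Omega=I$, we have $\mathsf s^\top\mathsf g\ge0$, so the minimum defining $\mathfrak c$ is at $\ell=0$. Theorem 3 then reads
$$\inf_{\lambda_1,\lambda_2}\mathcal R^2=(1+o_P(1))\,\frac23K(K^2-1)\,\gamma^2\sigma^2\,\frac{\log p}n .$$
This is the exact performance of SRCL in this model. It is not a minimax statement.

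## 5 Convergence Analysis of N-ALM

In this section $X$ and $y$ are arbitrary and fixed. For $u=(w,\beta,z)$, the KKT mapping of (1.2) is
$$\mathcal T(u)=\{z-X\beta+y\}\times\big(X^\top w+\partial P(\beta)\big)\times\big(n^{-1/2}\partial\|z\|_2-w\big).$$
It is maximal monotone. Its zero set $\mathcal S$ is the product of the dual solution set $\mathcal S_D$ and the primal solution set. Let $\mathbb B=\{w:\|w\|_2\le n^{-1/2}\}$.

Let $\{u^k\}$ be generated by N-ALM with both stopping criteria of Wang et al. (2026), with $0<\sigma_k\uparrow\sigma_\infty\le\infty$ and $\tau_k\downarrow\tau_\infty>0$. Put
$$\mathcal M_k=\operatorname{Diag}(\tau_kI_n,I_p,I_n),\qquad\mathcal P_k=(\mathcal M_k+\sigma_k\mathcal T)^{-1}\mathcal M_k,\qquad\tilde u^k=\mathcal P_ku^k.$$
From their Section 5.3, we use only that $u^k\to\bar u=(\bar w,\bar\beta,\bar z)\in\mathcal S$ and that
$$\|u^{k+1}-\tilde u^k\|_{\mathcal M_k}\le\delta_k\|u^{k+1}-u^k\|_{\mathcal M_k},\qquad0\le\delta_k<1,\quad\sum_k\delta_k<\infty.\tag{5.1}$$

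Their Theorem 6 proves the error bound
$$\operatorname{dist}(u,\mathcal S)\le C\operatorname{dist}(0,\mathcal T(u))\quad\text{for $u$ near }\bar u\tag{5.2}$$
when $\bar z\ne0$ or $\bar w\in\operatorname{int}\mathbb B$. We first extend the second case. Throughout, $C$ denotes a constant independent of the iteration index.

**Lemma 6.** If $\mathcal S_D$ contains a point $w'\in\operatorname{int}\mathbb B$, then (5.2) holds at every $\bar u\in\mathcal S$.

*Proof.* Every primal solution has $z=0$. Let $u$ be near $\bar u$, and let $v=(v_w,v_\beta,v_z)\in\mathcal T(u)$. We may assume that $v$ is small. Monotonicity of $\partial P$ gives
$$\langle v,u-(w',\bar\beta,0)\rangle\ge\langle w+v_z-w',z\rangle\ge(n^{-1/2}-\|w'\|_2)\|z\|_2,$$
so $\|z\|_2\le C\|v\|_2$.

The mapping $\mathcal T_0(w,\beta)=\{y-X\beta\}\times(X^\top w+\partial P(\beta))$ is polyhedral. Its zeros are saddle points, so they form a product $\mathcal W\times\mathcal V$ of convex sets, and $\mathcal S=(\mathcal W\cap\mathbb B)\times\mathcal V\times\{0\}$. Since $(v_w-z,v_\beta)\in\mathcal T_0(w,\beta)$, (P2) gives $(w_1,\beta_1)\in\mathcal W\times\mathcal V$ within $C\|v\|_2$ of $(w,\beta)$.

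Because $w+v_z\in\mathbb B$, we have $\|w_1\|_2\le n^{-1/2}+C\|v\|_2$. Moving $w_1$ a fraction $O(\|v\|_2)$ of the way to $w'$ reaches $\mathcal W\cap\mathbb B$. ∎

We call the remaining case *tangential*: $\bar z=0$ and $\mathcal S_D\cap\operatorname{int}\mathbb B=\varnothing$. Here (5.2) can be false.

For an example, take $n=p=2$ and $\lambda_1=1$, and let all entries of $X$ and $y$ equal one. Then $\bar\beta=(\frac12,\frac12)$ is optimal, and $\mathcal S_D=\{\bar w\}$ with $\bar w=-(\frac12,\frac12)$. For $w$ on the boundary of $\mathbb B$, the point $(w,\bar\beta,0)$ has distance $\|w-\bar w\|_2$ from $\mathcal S$. Its residual is at most $\sqrt2|1+w_1+w_2|=\sqrt2\|w-\bar w\|_2^2$.

We therefore argue along the iterates. Define
$$D_k:=\operatorname{dist}_{\mathcal M_k}(u^k,\mathcal S),\qquad v^k:=\sigma_k^{-1}\mathcal M_k(u^k-\tilde u^k)\in\mathcal T(\tilde u^k),\qquad\ell_k:=\sum_{j\ge k}\|u^{j+1}-\tilde u^j\|_2.$$
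If some $D_k=0$, the sequence is constant from then on, so assume that all $D_k>0$. Firm nonexpansiveness of $\mathcal P_k$ in the $\mathcal M_k$-norm gives
$$\operatorname{dist}_{\mathcal M_k}(\tilde u^k,\mathcal S)^2+\|\tilde u^k-u^k\|^2_{\mathcal M_k}\le D_k^2.\tag{5.3}$$
In particular, $\tilde u^k\to\bar u$ and $v^k\to0$. Moreover,
$$\ell_k=o(D_k),\qquad\|u^k-\bar u\|_2\le CD_k,\qquad\sup_{j\ge k}\|v^j\|_2\le C(\|v^k\|_2+\ell_k).\tag{5.4}$$

To verify (5.4), put $\delta_j'=\delta_j/(1-\delta_j)$. By (5.1) and (5.3), $\|u^{j+1}-\tilde u^j\|_{\mathcal M_j}\le\delta_j'D_j$ and $D_{j+1}\le(1+\delta_j')D_j$. This gives the first claim. For the second, let $u'\in\mathcal S$ be nearest to $u^k$. Then $\|u^j-u'\|_{\mathcal M_j}\le D_k+C\ell_k$ for $j\ge k$, and we let $j\to\infty$.

For the third, note that $\tilde u^{j-1}=\mathcal P_j(\tilde u^{j-1}+\sigma_j\mathcal M_j^{-1}v^{j-1})$. Nonexpansiveness of $\mathcal P_j$ and $I-\mathcal P_j$ gives
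$$\|v^j\|_{\mathcal M_j^{-1}}\le\sqrt{\tau_{j-1}/\tau_j}\,\|v^{j-1}\|_{\mathcal M_{j-1}^{-1}}+\sigma_0^{-1}\|u^j-\tilde u^{j-1}\|_{\mathcal M_j}.$$
Iterating proves the claim, since the factors multiply to at most $\sqrt{\tau_0/\tau_\infty}$.

**Lemma 7.** In the tangential case, assume $\sup_k\sigma_{k+1}/\sigma_k<\infty$. In every case, if $\|v^k\|_2=o(D_k)$ along a subsequence, then $\operatorname{dist}(\tilde u^k,\mathcal S)=o(D_k)$ along it.

*Proof.* Outside the tangential case this follows from (5.2), so assume that case.

*Step 1: local geometry.* We have $X\bar\beta=y$ and $\bar\xi:=-X^\top\bar w\in\partial P(\bar\beta)$. Let $\mathcal K$ be as in (P3), and let $\mathcal W=\{w:-X^\top w\in\partial P(\bar\beta)\}$. Since $\mathcal S_D=\mathcal W\cap\mathbb B$ misses $\operatorname{int}\mathbb B$, the point $\bar w$ has norm $n^{-1/2}$ and minimizes the norm on $\mathcal W$.

Thus $\langle h,\bar w\rangle\ge0$ whenever $-X^\top h\in\mathcal K$. By Farkas' lemma, $\bar w=Xb^\circ$ for some $b^\circ\in\mathcal K^\circ$. Define the polyhedral cones
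$$\mathcal Q=\{(b,t\bar w):b\in\mathcal K^\circ,\ t\ge0,\ Xb=t\bar w\},\qquad\mathcal H=\{h:-X^\top h\in\mathcal K,\ \langle h,\bar w\rangle\le0\}.$$

Write $x=(\beta,z)$ and $v_x=(v_\beta,v_z)$. There are $\xi^j\in\partial P(\tilde\beta^j)$ and $g^j\in\mathbb B$ such that $\tilde z^j=t_jg^j$, with $t_j=\sqrt n\|\tilde z^j\|_2$, and
$$v^j=\big(t_jg^j-X(\tilde\beta^j-\bar\beta),\ \ X^\top(\tilde w^j-\bar w)+\xi^j-\bar\xi,\ \ g^j-\tilde w^j\big).$$
Put $\phi_j=\|g^j-\bar w\|_2$, so that $\phi_j\to0$. Since $\|g^j\|_2\le\|\bar w\|_2$, we have $\langle g^j-\bar w,\bar w\rangle\le-\phi_j^2/2$.

For large $j$, (P3) gives $\xi^j-\bar\xi\in\mathcal K$ and $\tilde\beta^j-\bar\beta\in\mathcal K^\circ$. Hence, for $(b,t\bar w)\in\mathcal Q$ and $h\in\mathcal H$,
$$\langle v_x^j,(b,t\bar w)\rangle\le t\langle g^j-\bar w,\bar w\rangle\le-\tfrac t2\phi_j^2,\qquad\langle v^j_w,h\rangle\le t_j\phi_j\|h\|_2.\tag{5.5}$$
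The same relations and (P1) give
$$\operatorname{dist}(\tilde x^j-\bar x,\mathcal Q)\le C(\|v^j\|_2+t_j\phi_j),\qquad\operatorname{dist}(\tilde w^j-\bar w,\mathcal H)\le C\|v^j\|_2.\tag{5.6}$$

*Step 2: the primal variables.* We have $\tilde x^j-x^j=-\sigma_jv_x^j$. Summing the first inequality of (5.5), we obtain for $f=(b,t\bar w)\in\mathcal Q$ and all large $i$ that
$$\frac t2\sum_{j\ge i}\sigma_j\phi_j^2\le\langle\bar x-x^i,f\rangle+\ell_i\|f\|_2.\tag{5.7}$$
Taking $f=(b^\circ,\bar w)$ and using (5.4) yields
$$\sum_{j\ge k}\sigma_j\phi_j^2\le CD_k.\tag{5.8}$$

With $i=j+1$, (5.7) also gives $\langle\tilde x^j-\bar x,f\rangle\le\ell_j\|f\|_2$ on $\mathcal Q$. So the projection of $\tilde x^j-\bar x$ onto $\mathcal Q$ has norm at most $\ell_j$. By (5.6),
$$t_j/\sqrt n\le\|\tilde x^j-\bar x\|_2\le\ell_j+C(\|v^j\|_2+t_j\phi_j).$$
The last term can be absorbed because $\phi_j\to0$. Along the subsequence, (5.4) then gives
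$$\sup_{j\ge k}\big(t_j+\|\tilde x^j-\bar x\|_2+\|v^j\|_2\big)=o(D_k).\tag{5.9}$$

*Step 3: the dual variable.* Suppose that $\|\tilde w^k-\bar w\|_2\ge2\eta D_k$ along a further subsequence, for some $\eta>0$. Then $\phi_k\ge\eta D_k$ for large $k$. Let $J>k$ be the first index with $\phi_J<\eta D_k$.

By (5.8), $\sum_{j=k}^{J-1}\sigma_j\phi_j\le C/\eta$. Since $\phi_J<\phi_{J-1}$, the ratio assumption gives $\sigma_J\phi_J\le C\sigma_{J-1}\phi_{J-1}$. Hence $\sum_{j=k}^J\sigma_j\phi_j\le C/\eta$.

Let $h$ be the unit vector along the projection of $\tilde w^k-\bar w$ onto $\mathcal H$. By (5.6) and (5.9),
$$\langle\tilde w^k-\bar w,h\rangle\ge2\eta D_k-o(D_k),\qquad\langle\tilde w^J-\bar w,h\rangle\le\eta D_k+o(D_k).$$
On the other hand, $w^j-\tilde w^j=(\sigma_j/\tau_j)v_w^j$. Thus (5.5) and (5.9) give
$$\langle\tilde w^k-\tilde w^J,h\rangle\le\ell_k+\frac1{\tau_\infty}\sum_{j=k+1}^J\sigma_jt_j\phi_j=o(D_k).$$
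This is a contradiction. So $\|\tilde w^k-\bar w\|_2=o(D_k)$, and (5.9) completes the proof. ∎

**Theorem 4 (Convergence rate of N-ALM without nondegeneracy).** Let the data, the tuning parameters and the starting point be arbitrary. Suppose that $\sup_k\sigma_{k+1}/\sigma_k<\infty$, which is automatic if $\sigma_\infty<\infty$. Then N-ALM either reaches $\mathcal S$ in finitely many steps or satisfies
$$\limsup_{k\to\infty}\frac{\operatorname{dist}_{\mathcal M_k}(u^{k+1},\mathcal S)}{\operatorname{dist}_{\mathcal M_k}(u^k,\mathcal S)}<1.$$
This upper limit is zero if $\sigma_\infty=\infty$. The iterates converge R-linearly to $\bar u$.

*Proof.* By (5.4), the numerator equals $\operatorname{dist}_{\mathcal M_k}(\tilde u^k,\mathcal S)+o(D_k)$. So the upper limit is at most one, by (5.3).

If it equals one, (5.3) gives $\|\tilde u^k-u^k\|_2=o(D_k)$ along a subsequence that attains it. Then $\|v^k\|_2=o(D_k)$, and Lemma 7 makes the ratio tend to zero along that subsequence. This is a contradiction.

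If $\sigma_k\to\infty$, then $\|v^k\|_2\le CD_k/\sigma_k=o(D_k)$ along the whole sequence, so the ratio tends to zero. The last claim follows from (5.4). ∎

*Remark.* The ratio assumption is used only in the tangential case, and the update rule implemented by Wang et al. (2026) satisfies it. In that case our proof gives no explicit contraction factor.

## 6 Conclusion

We identified the worst-case prediction error of SRCL with the mean distance from the noise to a face of the dual polyhedron, under the condition $q<1$ of Theorem 2. Estimating this distance cluster by cluster removed the restriction $\rho s<1$. It also gave sharp constants for sparse signals and for dense clustered signals. We then showed that N-ALM needs no nondegeneracy assumption to converge linearly. Two questions remain open here: how to tune without knowing the sparsity or the cluster sizes, and whether Theorem 4 survives unbounded jumps in $\sigma_k$.
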